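# Finding the Minimum of a Function in a Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms for computing the minimum of a function on $[0,1]^d$ are studied when their $n$ queries must be submitted in $k$ rounds. The function has integer smoothness $r$, with a known bound for its semi-norm, and satisfies a level set condition of order $s$. For this model, Cohen, DeVore, Petrova and Wojtaszczyk obtained the error $O(n^{-r/(d-s)})$ using on the order of $\log n$ rounds. It is shown that two rounds give this error whenever $r\ge2$ and $0<s<d$.

The exact order of the best error with $k$ rounds is then found for all $d,r,k$ and $0<s\le d-1+1/r$, provided the level set constant is large enough. The lower bounds also hold for randomized algorithms. Under the same assumptions and for $r\ge2$, a bounded number of rounds is as good as full adaptivity if and only if $s$ is an integer or has fractional part larger than $1/r$. When the fractional part lies in $(0,1/r)$, the number of rounds needed grows like $\log\log n$ and is determined up to an additive constant.

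**Keywords:** computing minima, limited adaptivity, level sets, lower bounds

**MSC numbers:** 65K99, 68Q25, 41A25

## 1 Introduction

We consider the problem of estimating the minimum $m(f)$ of a function $f$ on $\Omega:=[0,1]^d$ from point values that are requested in batches. In each of its $k$ *rounds*, an algorithm selects finitely many points, using the values obtained in earlier rounds, and receives the values of $f$ there. It then outputs a number $\hat m(f)$. The case $k=1$ is that of non-adaptive algorithms. When values can be computed in parallel, $k$ measures the waiting time.

Our model is that of Cohen, DeVore, Petrova and Wojtaszczyk [3]. For $r=1$ we assume $f\in\mathrm{Lip}_M1$. For an integer $r\ge2$ we assume that $f\in C^r(\Omega)$ and that its partial derivatives of orders $1,\dots,r$ are bounded by $M$. We also impose the following condition, which goes back to Perevozchikov [11].

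**Level Set Condition of Order $s$:**
$$|\{x\in\Omega: f(x)\le m(f)+\delta\}|\le L\delta^s,\qquad\delta>0.\tag{1.1}$$

Let $\mathcal K$ be the class of these functions and put
$$E_{n,k}:=\inf\sup_{f\in\mathcal K}|\hat m(f)-m(f)|,$$
where the infimum is over all deterministic algorithms with at most $n$ queries and $k$ rounds. We write $E_{n,\infty}$ when the number of rounds is free.

Extending the work of [11] and Horn [8] on Lipschitz functions, it is proved in [3, (2.32)] that
$$E_{n,\infty}\le Cn^{-r/(d-s)},\qquad 0<s<d.\tag{1.2}$$
A matching lower bound is given there for $r=1$. The algorithms of [3] descend through the dyadic levels one at a time, and so use on the order of $\log n$ rounds. The question addressed here is how far this number can be reduced, and at what cost in accuracy.

Our first answer is that for smooth functions a single adaptive step is enough for (1.2):
$$E_{n,2}\le Cn^{-r/(d-s)},\qquad r\ge2,\quad 0<s<d.\tag{1.3}$$

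To describe what each further round contributes, define for $\ell=1,\dots,d$
$$\sigma_\ell:=(s-d+\ell)_+,\qquad q_\ell:=\frac{r\sigma_\ell}{\ell},\qquad \gamma_k(\ell):=\frac{1+q_\ell+\dots+q_\ell^{k-1}}{\ell}.$$
The index $\ell$ will be the dimension of a face of $\Omega$. We set
$$\beta_k:=\min\{\gamma_k(\ell):\ 1\le\ell\le d,\ q_\ell\le1\},\tag{1.4}$$
except that for $k=1$ and $r\ge2$ we set $\beta_1:=1/\ell^*$, where $\ell^*:=\min\{d,\lfloor2(d-s)\rfloor\}$. Our main result, Theorem 4.3, says that if $0<s\le d-1+1/r$ and $LM^s\ge L_0(d,r,s)$, then for each $k$
$$E_{n,k}\asymp n^{-r\beta_k},\qquad n\to\infty.\tag{1.5}$$

The exponent is easier to read in terms of
$$p:=\lfloor d-s\rfloor,\qquad\theta:=p+1-(d-s)\in(0,1].$$
Thus $\theta$ is the fractional part of $s$, taken to be $1$ for integers, and $\sigma_{p+1}=\theta$. We use the convention $1/0=\infty$. For $r\ge3$ and $k\ge2$, (1.4) reduces to
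$$\beta_k=\min\Big\{\frac1p,\ \frac{1+q+\dots+q^{k-1}}{p+1}\Big\},\qquad q=\frac{r\theta}{p+1}.\tag{1.6}$$

Under the assumptions of (1.5) and for $r\ge2$, there is a threshold at $r\theta=1$ (Corollary 4.4). If $r\theta>1$, boundedly many rounds attain the order of $E_{n,\infty}$. If $r\theta<1$, the number of rounds needed is
$$\frac{\log\log n}{\log\big((p+1)/(r\theta)\big)}+O(1).$$

For example, let $d=r=3$ and $s=1.4$, with $L$ large enough. The best errors with one, two, three and four rounds have the orders
$$n^{-1},\qquad n^{-2.4},\qquad n^{-2.94},\qquad n^{-3},$$
and further rounds do not help. The bound (1.2) is $n^{-1.875}$ in this case. If $s$ is changed to $1.3$, no bounded number of rounds is optimal.

Let us relate this to other work. Limited adaptivity has mostly been studied for noisy queries. Recursions leading to $\log\log n$ batches are known for bandit problems [10], including Lipschitz bandits [4], and our case $r=1$ is a noiseless counterpart of those results. Two-stage estimation of a nondegenerate maximum is treated in [2], and rounds for smooth strongly convex functions in [9]. Wang, Balakrishnan and Singh [12] compare non-adaptive and fully adaptive noisy queries for smooth functions. They assume that the covering numbers of the level sets are governed by their measure, which does not follow from (1.1). Bounds by integrals of negative powers of $f-m(f)$, a form that appears in §2.2, are given in [1] for Lipschitz functions. We are not aware of earlier results on $E_{n,k}$ for $1<k<\infty$.

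The algorithm is described in §2. It uses the local interpolation of [3] and a gradient test of the kind familiar from interval methods [7]. The count of cubes by their intersections with lines follows an idea of Vitushkin, see [5]. Upper bounds are proved in §3 and lower bounds in §4.

Dividing $f$ by $M$ replaces $L$ by $LM^s$, so we take $M=1$ from now on. The constants $c,C$ may depend on $d,r,s,L$ and, unless stated otherwise, on $k$. The integer $n$ is always sufficiently large.

## 2 A core algorithm with $k$ rounds

### 2.1 The algorithm

A face $F$ of dimension $\ell$ is obtained by fixing $d-\ell$ coordinates at $0$ or $1$, and $\Omega$ itself counts as a face. We identify $F$ with $[0,1]^\ell$. Cubes, measures and gradients on $F$ refer to its free variables. Dyadic cubes are closed.

For a dyadic cube $Q\subset F$ of sidelength $h$, let $P_Q$ be the polynomial of degree $<r$ that interpolates $f$ on a scaled copy of a fixed unisolvent set. This requires at most $\nu:=\binom{d+r-1}{d}$ queries. By the standard interpolation estimates (see, e.g., [6]), there is $C_1=C_1(d,r)\ge d$ such that on $Q$
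$$|f-P_Q|\le C_1h^r,\qquad\text{and, if }r\ge2,\quad|\nabla f-\nabla P_Q|\le C_1h^{r-1}.\tag{2.1}$$

We allot to round $j$ the number
$$n_j:=\Big\lfloor\frac{n}{4\cdot3^d\,\nu\,\min\{j,k+1-j\}^2}\Big\rfloor$$
of cubes on each face, and assume that all $n_j\ge1$.

**BATCH$(r,k,n)$** *The vertices of $\Omega$ are queried in the first round. The following steps are carried out in parallel on all faces $F$ of positive dimension.*

**STEP 0:** *Put $X_0:=F$ and $h_0:=1$.*

**STEP $j$, for $1\le j\le k$:** *If $X_{j-1}$ is empty, stop on this face. Otherwise let $h_j$ be the smallest dyadic sidelength for which at most $n_j$ dyadic cubes meet $X_{j-1}$, and let $\Gamma_j$ be the set of these cubes. Use round $j$ to compute $P_Q$ for all $Q\in\Gamma_j$. Put $\hat m_j:=\min_{Q\in\Gamma_j}\min_QP_Q$ and*
$$X_j:=\bigcup_{Q\in\Gamma_j}\big\{y\in Q:\ P_Q(y)<\hat m_j+3C_1h_j^r,\quad|\nabla P_Q(y)|<2C_1h_j^{r-1}\big\}.$$

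*The output $\hat m(f)$ is the least of the vertex values and of the numbers $\hat m_j+C_1h_j^r$, taken over all faces and steps.*

A nonempty $X_{j-1}$ has interior points, so $h_j$ is well defined. The total number of queries is at most $2^d+\pi^2n/12\le n$. The algorithm does not use $s$ or $L$. By (2.1), each number competing for the output is an upper bound for the value of $f$ at a known point, so $\hat m(f)\ge m(f)$.

Fix $f\in\mathcal K$ and a minimizer $\xi$. If $\xi$ is a vertex, the output is exact, so assume that it is not. For $r\ge2$, let $F$ be the face that contains $\xi$ in its relative interior. For $r=1$, let $F:=\Omega$. Throughout §2 and §3 we work on this face, and write $\ell$ for its dimension, $\sigma:=\sigma_\ell$, and $u:=f-m(f)$ on $F$. Put
$$Z(h):=\{y\in F:\ u(y)\le5C_1h^r,\quad|\nabla u(y)|\le3C_1h^{r-1}\},$$
where the gradient condition is omitted for $r=1$.

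**Lemma 2.1** *The following hold.*

(i) *$|\{y\in F:u(y)\le\delta\}|\le C\delta^\sigma$ for all $\delta>0$.*

(ii) *If $r\ge2$, then $\sigma\le\ell/2$, or equivalently $\ell\le\ell^*$.*

(iii) *For each $j$, we have $\xi\in X_j\subset Z(h_j)$. Moreover,*
$$0\le\hat m(f)-m(f)\le2C_1\min_{1\le j\le k}h_j^r.\tag{2.2}$$

**Proof:** (i) We may assume $\delta\le1$ and $\sigma>0$. Moving each of the $d-\ell$ fixed coordinates inward by at most $\delta$ increases $f$ by at most $d\delta$. Hence the measure in question, multiplied by $\delta^{d-\ell}$, is at most $L((d+1)\delta)^s$.

(ii) Since $\nabla u(\xi)=0$, we have $u(y)\le C|y-\xi|^2$. Thus $c\delta^{\ell/2}\le C\delta^\sigma$ for all small $\delta$.

(iii) For $j=0$ the inclusions follow from $C_1\ge d$. If $\xi\in X_{j-1}$, then $\xi$ belongs to some $Q\in\Gamma_j$, and (2.1) gives $|\hat m_j-m(f)|\le C_1h_j^r$. This proves the upper bound in (2.2). It also gives $P_Q(\xi)\le\hat m_j+2C_1h_j^r$. Furthermore $|\nabla P_Q(\xi)|\le C_1h_j^{r-1}$, because $\nabla u(\xi)=0$ for $r\ge2$ and $P_Q$ is constant for $r=1$. So $\xi\in X_j$. The inclusion $X_j\subset Z(h_j)$ follows from (2.1). □

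### 2.2 Counting the surviving cubes

Let $N(h,t)$ be the number of dyadic cubes of sidelength $t$ that meet $Z(h)$. The preceding lemma shows that
$$h_{j-1}\le h\ \text{ and }\ N(h,t)\le n_j\quad\Longrightarrow\quad h_j\le t.\tag{2.3}$$
Since $Z(h)$ can be much thinner than $t$, its measure alone does not control $N(h,t)$. We first treat one variable.

Let $r\ge2$, and let $w\in C^r[0,1]$ be nonnegative with $|w^{(r)}|\le1$. Taylor's formula and the equivalence of norms on polynomials give $C_2=C_2(r)\ge1$ such that
$$\max_Iw\le C_2\big(\max_{I'}w+t^r\big)\tag{2.4}$$
for adjacent intervals $I,I'$ of length $t$. Given $t\le h$, call a dyadic interval $I$ of length $t$ *steep* if
$$\max_Iw\ge2C_2h^r\qquad\text{and}\qquad\min_Iw\le(4C_2)^{-1}\max_Iw.$$

**Lemma 2.2** *The number of steep intervals is at most $C(r)\big(1+\int_0^1(w+h^r)^{-1/r}\big)$.*

**Proof:** Discard the first and the last dyadic interval. Let $I$ be steep and put $\omega:=\max_Iw$. By (2.4), the maximum of $w$ on each neighbor of $I$ is at least $\omega/(2C_2)$, which exceeds $\min_Iw$. Hence $w'$ vanishes in the interior of the tripled interval $3I$.

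We can retain at least a third of the steep intervals so that their triples have disjoint interiors. Group them into blocks of $r$ consecutive ones, leaving out fewer than $r$. Let $J$ be the convex hull of the triples in one block. Then $w'$ has $r$ distinct zeros in $J$, and Rolle's theorem gives $|w'|\le|J|^{r-1}$ on $J$. So the oscillation of $w$ on $J$ is at most $|J|^r$.

For a steep interval of the block, it follows that $h^r\le\omega/2\le|J|^r$. Therefore $w+h^r\le4|J|^r$ on $J$, and $\int_J(w+h^r)^{-1/r}\ge1/2$. The intervals $J$ have disjoint interiors, and the lemma follows. □

**Lemma 2.3** *Let $0<t\le h\le1$, with $t$ dyadic.*

(i) *If $r=1$, or if $r\ge2$, $\ell=p+1$ and $r\theta<1$, then $N(h,t)\le Ch^{r\sigma}t^{-\ell}$.*

(ii) *If $r\ge2$ and $\ell\ge p+1$, then*
$$N(h,t)\le C\big(h^{r\sigma}t^{-\ell}+\Lambda\,t^{-p}\big),$$
*where $\Lambda:=\log(2/h)$ if $\ell=p+1$ and $r\theta=1$, and $\Lambda:=1$ otherwise.*

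(iii) *If $r=\ell=3$, $\sigma>1$ and $t\le h^2$, then $N(h,t)\le Ch^{3\sigma+1/2}t^{-3}$.*

**Proof:** Let $Q$ be a dyadic cube of sidelength $t$ that meets $Z(h)$.

If $r=1$, then $u\le Ch$ on $Q$, and Lemma 2.1(i) gives (i).

If $r\ge2$, Taylor's formula gives $u\le C(h^r+t^2)$ on $Q$. Hence $N(h,t)\le C(h^{r\sigma}+t^{2\sigma})t^{-\ell}$. When $\ell\ge p+2$, we have $\ell-2\sigma=2p+2-2\theta-\ell<p$, which proves (ii) for these $\ell$.

Now let $r\ge2$ and $\ell=p+1$, so that $\sigma=\theta$. Put $\kappa:=(16C_2)^{-1}$ and fix $A$ with $A\kappa^\ell>\max\{5C_1,4C_2\}$. Let $\omega:=\max_Qu$. By Lemma 2.1(i), at most $Ch^{r\theta}t^{-\ell}$ cubes have $\omega\le Ah^r$.

Consider a cube with $\omega>Ah^r$. Taylor's formula and the equivalence of norms on polynomials give $|\nabla u|\le C\omega/t$ on $Q$. Join a point $y^0\in Q\cap Z(h)$ to a point $y^\ell\in Q$ with $u(y^\ell)=\omega$ by changing one coordinate at a time, so that $y^i$ and $y^{i-1}$ differ only in coordinate $i$. Since $u(y^0)<\kappa^\ell\omega$, the first index $i$ with $u(y^i)\ge\tau:=\kappa^{\ell-i}\omega$ is positive, and $u(y^{i-1})<\kappa\tau$.

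Translating these two points within $Q$ by a distance at most $ct$ changes their values by at most $\kappa\tau$. So there is a set of lines parallel to the $i$-th axis, of $p$-dimensional measure at least $ct^p$, on each of which $Q$ cuts out an interval with
$$\min u\le2\kappa\tau,\qquad\max u\ge\tau/2\ge2C_2h^r.$$
These intervals are steep. Integrating Lemma 2.2 over all lines parallel to the axes, we obtain
$$N(h,t)\le Ch^{r\theta}t^{-\ell}+Ct^{-p}\Big(1+\int_F(u+h^r)^{-1/r}\Big).$$

By Lemma 2.1(i), the bracket is at most $C\sum_{0\le i\le\log_2(1/h)}2^{i(1-r\theta)}$. This is bounded by $Ch^{r\theta-1}$, by $C\log(2/h)$, or by $C$, according as $r\theta<1$, $r\theta=1$, or $r\theta>1$. In the first case we also use $t^{-p}h^{r\theta-1}\le t^{-\ell}h^{r\theta}$. This completes the proofs of (i) and (ii).

For (iii), note that $Q\subset Z(Ch)$ because $t\le h^2$. It is therefore enough to prove $|Z(h)|\le Ch^{3\sigma+1/2}$ for small $h$.

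Let $y\in Z(h)$ and $\rho:=\max\{h,\max_{i,j}|\partial_i\partial_ju(y)|\}\le1$. Then $u\le C\rho^3$ within distance $\rho$ of $y$, so $c\rho^3\le C\rho^{3\sigma}$. Since $\sigma>1$, we get $\rho\ge c_0>0$. For $h<c_0$, some second derivative at $y$ thus has modulus at least $c_0$.

Partition $F$ into cubes of a fixed small size. On each one that meets $Z(h)$, there are $i,j$ with $|\partial_i\partial_ju|\ge c_0/2$ throughout. A segment crossing this cube in direction $j$ meets $Z(h)$ in a set of length at most $Ch^2$. If it meets $Z(h)$ at all, it contains an interval of length $h^{3/2}$ on which $u\le Ch^3$. Fubini's theorem and Lemma 2.1(i) give $|Z(h)|\le Ch^{1/2}h^{3\sigma}$. □

## 3 Performance of the algorithm

With $\gamma_0(\ell):=0$, the exponents satisfy
$$\ell\,\gamma_j(\ell)=1+r\sigma_\ell\,\gamma_{j-1}(\ell).\tag{3.1}$$

**Lemma 3.1** *Let $0<s\le d$, with $s<d$ if $r\ge2$. Put $a_j:=\gamma_j(d)$ if $r=1$, and $a_j:=\min\{\gamma_j(\ell),1/p\}$ if $r\ge2$. Then, for $1\le j\le k$,*
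$$\min_{i\le j}h_i\le Cn^{-a_j},$$
*where $C$ may depend on $j$ but not on $k$.*

**Proof:** For $i\le j$ we have $n_i\ge cn/j^2$. In particular $h_1\le Cn^{-1/\ell}$, which settles the case $r\ge2$, $\ell\le p$.

In the other cases $\sigma>0$, and we argue by induction, starting from $a_0:=0$ and $h_0=1$. If $r\ge2$ and $a_{j-1}=1/p$, there is nothing to prove. Otherwise $a_j>a_{j-1}=\gamma_{j-1}(\ell)$, and the preceding induction step gives $h_{j-1}\le h:=\min\{1,Cn^{-a_{j-1}}\}$.

Choose a dyadic $t\in[Bn^{-a_j},2Bn^{-a_j})$, where $B$ is a large constant. Then $t\le h$ for large $n$, and (3.1) gives
$$h^{r\sigma}t^{-\ell}\le CB^{-\ell}n.$$

For $r\ge2$ we must also bound $\Lambda t^{-p}$. This term is $o(n)$ when $pa_j<1$. That is always the case if $p=0$. It is also the case if $\ell=p+1$ and $r\theta=1$, since then $\gamma_j(\ell)=\sum_{i=1}^j(p+1)^{-i}<1/p$. In the remaining case $\Lambda=1$ and $p\ge1$, so the term is at most $B^{-p}n$.

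By Lemma 2.3, $N(h,t)\le n_j$ for $B$ large enough, and (2.3) gives $h_j\le t$. □

**Theorem 3.2** *The error of* **BATCH**$(r,k,n)$ *on $\mathcal K$ satisfies the following bounds.*

(i) *If $r\ge2$, $0<s<d$ and $k=2$, it is at most $Cn^{-r/(d-s)}$.*

(ii) *If $0<s\le d-1+1/r$, it is at most $Cn^{-r\beta_k}$ for each fixed $k$.*

(iii) *Let $0<s<d$. Suppose that $r=1$ and put $\ell_0:=d$, or that $r\ge2$ and $r\theta<1$ and put $\ell_0:=p+1$. Let $q:=q_{\ell_0}<1$ and $\gamma:=1/(\ell_0(1-q))$. There are $k_0$ and $C$, independent of $k$ and $n$, such that the error is at most $Cn^{-r\gamma(1-q^k)}$ for $k_0\le k\le\log n$.*

**Proof:** By (2.2), it suffices to bound the sidelengths.

(i) We have $1/p\ge1/(d-s)$. If $\sigma=0$, then $\gamma_2(\ell)=1/\ell\ge1/(d-s)$. If $\sigma>0$, then $\sigma\le\ell/2$ gives
$$\gamma_2(\ell)\ge\frac{\ell+2\sigma}{\ell^2}\ge\frac1{\ell-\sigma}=\frac1{d-s}.$$
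Now apply Lemma 3.1.

(ii) The case $r=1$ is Lemma 3.1. The case $k=1$, $r\ge2$ follows from $\ell\le\ell^*$.

Let $r,k\ge2$. We have $\beta_k\le1/p$, since $\gamma_k(p)=1/p$ when $p\ge1$. By Lemma 3.1 we are done whenever $\gamma_k(\ell)\ge\beta_k$. This holds by definition if $q_\ell\le1$.

Suppose that $q_\ell>1$. Lemma 2.1(ii) gives $r\ge3$ and $\ell\le2(p+1-\theta)$, so $\ell\le2p+1$. Also $p\ge1$, because for $p=0$ we would have $\ell=1$ and $q_1\le1$. Now $\gamma_k(\ell)>k/\ell$, and $k/\ell\ge1/p$ unless $k=2$ and $\ell=2p+1$.

In this last case $\theta\le1/2$. With $z:=r\theta$,
$$\gamma_2(\ell)=\frac{\ell+rp+z}{\ell^2},\qquad\gamma_2(p+1)=\frac{p+1+z}{(p+1)^2}.$$
View both as increasing affine functions of $z$. The first has the smaller slope. At $z^*:=(p+1)/p$ the second equals $1/p$, and the first is at least $1/p$ provided $r\ge2z^*$.

Assume $r\ge2z^*$. For $z\ge z^*$ we get $\gamma_2(\ell)\ge1/p\ge\beta_2$. For $z\le z^*$ we get $\gamma_2(\ell)\ge\gamma_2(p+1)\ge\beta_2$, because $q_{p+1}=z/(p+1)\le1$.

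The condition $r\ge2z^*$ fails only for $r=3$, $p=1$. Then $\ell=3$, $\sigma=1+\theta$ and
$$\beta_2\le\gamma_2(2)=a:=(2+3\theta)/4.$$
If $\theta\le2/5$, then $\gamma_2(3)=(2+\theta)/3\ge a$. If $2/5<\theta\le1/2$, apply Lemma 2.3(iii) with $h=Cn^{-1/3}\ge h_1$ and a dyadic $t\asymp n^{-a}$. Here $t\le h^2$, and
$$N(h,t)\le Cn^{3a-\sigma-1/6}=Cn^{1/3+5\theta/4}=o(n).$$
So $h_2\le Cn^{-a}$, and (ii) is proved.

(iii) First let $\ell\ne\ell_0$, so that $r\ge2$. We have $\gamma=1/(p+1-r\theta)<1/p$. For $\ell>p+1$ we also have $\ell-r\sigma_\ell<p+1-r\theta$. Hence $a_{k_0}\ge\gamma$ for some fixed $k_0$, and Lemma 3.1 applies.

Let $\ell=\ell_0$. Since $Z(h)$ increases with $h$, Lemma 2.3(i) gives $N(h,t)\le C\max\{h,t\}^{\ell q}t^{-\ell}$ for all $h,t\le1$. By (2.3),
$$h_j\le C\max\{h_{j-1}^qn_j^{-1/\ell},\ n_j^{-\gamma}\}.$$
Put $b_j:=\max\{0,\log(n^\gamma h_j)\}$. Since $n/n_j\le C(k+1-j)^2$, we obtain
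$$b_j\le qb_{j-1}+C\log(k+2-j),\qquad b_0=\gamma\log n,$$
with $C$ independent of $k$. Thus $b_k\le q^k\gamma\log n+C$, which is the claim. □

**Remark 3.3** *At the price of one more round, the bounds* (i) *and* (ii) *do not require knowledge of $M$. In the spirit of the universal algorithm of* [3], *run* **BATCH** *in parallel on $2^{-i}f$, $i=0,1,\dots$, with budgets $\lfloor n/(4(i+1)^2)\rfloor$, for as long as these are large enough to run it. Each run proposes a point. Query these points and return the least value. The constants then depend on the semi-norm of $f$.*

## 4 Optimality

The lower bounds will be proved for measurable randomized algorithms. Every realization uses at most $n$ queries and the permitted number of rounds, and the error is $\sup_{f\in\mathcal K}\mathbb E|\hat m(f)-m(f)|$.

Fix $\ell$ and write $\sigma:=\sigma_\ell$, $q:=q_\ell$. Suppose that $g$ is a function on $[0,1]^\ell$ with semi-norm at most $C$, which satisfies the level set condition of order $\sigma$ with constant $C$. For a suitable $c>0$, the function
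$$f(x):=c\big(g(x_1,\dots,x_\ell)+x_{\ell+1}+\dots+x_d\big)\tag{4.1}$$
has semi-norm at most $1$. Its level sets have measure at most $\min\{1,C'\delta^{\sigma+d-\ell}\}$, and $\sigma+d-\ell\ge s$. So $f\in\mathcal K$ if $L$ is large enough. A query of $f$ is equivalent to a query of $g$, so it suffices to construct hard functions $g$. In all constructions below, the constants just mentioned depend only on $d,r,s$.

Let $R(z,\lambda)$ be the cube in $\mathbb R^\ell$ with center $z$ and sidelength $\lambda$. We fix two functions with values in $[0,1]$ that vanish outside the interior of $R(0,1)$:

- $\psi$ is smooth and equals $1$ on $R(0,1/2)$.
- $\phi$ satisfies $\phi(0)=1$ and $\phi(y)\le1-|y|^\mu$ wherever $\phi(y)>0$, with $\mu:=\min\{r,2\}$. It is smooth if $r\ge2$ and Lipschitz if $r=1$.

Assume that $0<q\le1$. Choose $b>1$ such that $b^q\ge8$ and $b^{1-q}$ is an integer. Let $1=h_0>h_1>\dots>h_k$ be integer powers of $1/b$, to be specified later. Put
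$$\rho_j:=h_{j-1}(h_j/h_{j-1})^q\le h_{j-1}/8,\qquad S_j:=\{2^{-i}h_{j-1}:\ i\ge1,\ 2^{-i}h_{j-1}\ge2\rho_j\}.$$
Note that $\rho_j/h_j$ is an integer.

We build random families $\mathcal G_j$ of cubes of sidelength $h_j$, starting from $\mathcal G_0:=\{[0,1]^\ell\}$. For each $Q\in\mathcal G_{j-1}$, independently choose $z_Q$ uniformly in the concentric cube of sidelength $h_{j-1}/2$. Divide $R(z_Q,\rho_j)$ into cubes of sidelength $h_j$, called the children of $Q$. All these children form $\mathcal G_j$, so
$$\#\mathcal G_j=h_j^{-\ell(1-q)}.$$

Define
$$G(y):=-\sum_{j=1}^k\ \sum_{\lambda\in S_j}\lambda^r\sum_{Q\in\mathcal G_{j-1}}\psi\Big(\frac{y-z_Q}{\lambda}\Big).$$
Each innermost sum takes values in $[0,1]$ and equals $1$ on the cubes of $\mathcal G_k$. So $G$ equals its minimum $v$ on all these cubes.

Finally, choose $Q^*\in\mathcal G_k$ uniformly at random, let $y^*$ be its center, and put
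$$g_\tau(y):=G(y)-\tau h_k^r\,\phi\Big(\frac{y-y^*}{h_k}\Big),\qquad\tau=1,2.\tag{4.2}$$
The minimum of $g_\tau$ is $v-\tau h_k^r$.

**Lemma 4.1** *The functions $g_\tau$ have semi-norm at most $C$ and satisfy the level set condition of order $\sigma$ with constant $C$, where $C$ depends only on $d,r,s$.*

**Proof:** Each term $\lambda^r\psi((y-z_Q)/\lambda)$ has bounded derivatives of orders $1,\dots,r$, and they vanish outside $R(z_Q,\lambda)\setminus R(z_Q,\lambda/2)$. These shells have disjoint interiors and do not meet the interior of $Q^*$. This bounds the semi-norm.

Write $\delta=t^r$ and let $Y:=\{g_\tau\le m(g_\tau)+\delta\}$. We need $|Y|\le C\delta^\sigma=Ct^{\ell q}$, which is clear for $t\ge1/2$.

Suppose that $h_j/2\le t<h_{j-1}/2$ for some $j$. Let $\lambda$ be the least element of $S_j$ exceeding $t$. Then $\lambda\le\max\{2t,4\rho_j\}$. Outside the cubes $R(z_Q,\lambda)$, $Q\in\mathcal G_{j-1}$, we have $g_\tau\ge v+\lambda^r$. Hence
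$$|Y|\le Ch_{j-1}^{-\ell(1-q)}(t^\ell+\rho_j^\ell)\le C(t^{\ell q}+h_j^{\ell q})\le Ct^{\ell q}.$$

If $t<h_k/2$, then $Y\subset Q^*$, and the choice of $\phi$ gives
$$|Y|\le Ch_k^\ell(\delta/h_k^r)^{\ell/\mu}\le Ch_k^{\ell-r\sigma}\delta^\sigma\le C\delta^\sigma,$$
because $\sigma\le\ell/r\le\ell/\mu$. □

**Theorem 4.2** *Let $0<s\le d$. There is $L_0=L_0(d,r,s)$ such that, for $L\ge L_0$, the following bounds hold, also for randomized algorithms.*

(i) *If $q_\ell<1$, then $E_{n,\infty}\ge cn^{-r/(\ell-r\sigma_\ell)}$.*

(ii) *If $q_\ell\le1$, then $E_{n,k}\ge cn^{-r\gamma_k(\ell)}$ for each fixed $k$. If $0<q_\ell<1$, there are $c,C$ independent of $k$ such that this holds whenever $q_\ell^k\log n\ge C$.*

(iii) *If $r\ge2$ and $\ell^*\ge1$, then $E_{n,1}\ge cn^{-r/\ell^*}$.*

**Proof:** It suffices to bound from below the average error of a deterministic algorithm on our random functions, with $\tau$ uniform in $\{1,2\}$.

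Run the algorithm on $G$, and say that a cube is *hit* when its interior contains a query. If $Q^*$ is not hit, the runs on $g_1$ and $g_2$ coincide, although the minima differ by $h_k^r$. So if the expected fraction of hit cubes in $\mathcal G_k$ is at most $1/2$, the average error is at least $h_k^r/4$.

(i) If $q>0$, use the construction with a single generation, and choose $h_1$ as large as possible subject to $\#\mathcal G_1\ge2n$. At most $n$ cubes are hit, and $h_1\ge cn^{-1/(\ell-r\sigma)}$. If $q=0$, use (4.2) with $G=0$ and a uniform grid having between $2n$ and $Cn$ cubes. No level set condition is required of $g_\tau$ in this case.

(ii) For $q=0$ this follows from (i), so let $q>0$. Let $\pi_j$ be the expected fraction of cubes of $\mathcal G_j$ that are hit in the first $j$ rounds. Then $\pi_0=0$. The children of cubes hit in the first $j-1$ rounds contribute at most $\pi_{j-1}$ to $\pi_j$.

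Consider $Q\in\mathcal G_{j-1}$, and fix all random choices except those made in $Q$ and its descendants. The remaining choices affect $G$ only in the interior of $Q$. Hence, if $Q$ is not hit in the first $j-1$ rounds for one outcome of these choices, the same is true for every outcome, and the queries of round $j$ do not depend on them. Each such query in the interior of $Q$ lies in $R(z_Q,\rho_j)$ with probability at most
$$(2\rho_j/h_{j-1})^\ell=2^\ell(h_j/h_{j-1})^{\ell q}.$$

A query hits at most one child. Summing over $Q$ and dividing by $\#\mathcal G_j$, we find
$$\pi_j\le\pi_{j-1}+2^\ell n\,h_j^\ell\,h_{j-1}^{-\ell q}.\tag{4.3}$$

Choose $h_j$ recursively as the largest integer power of $1/b$ for which the last term of (4.3) is at most $2^{j-k-2}$. Then $\pi_k\le1/2$. Moreover,
$$\log\frac1{h_j}=q\log\frac1{h_{j-1}}+\frac{\log n}{\ell}+O(k+1-j),$$
and so
$$\log\frac1{h_j}=\gamma_j(\ell)\log n+O\Big(\sum_{i=1}^jq^{j-i}(k+1-i)\Big),\tag{4.4}$$
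with constants independent of $k$ and $n$.

We must check that the $h_j$ decrease. We have $\gamma_j(\ell)-\gamma_{j-1}(\ell)=q^{j-1}/\ell$, so for fixed $k$ this follows from (4.4) when $n$ is large. If $q<1$, the error term in (4.4) is $O(k+1-j)$, uniformly in $k$. The $h_j$ then decrease whenever $q^k\log n$ exceeds a suitable constant, because
$$q^{j-1}\log n=q^{-(k+1-j)}\,q^k\log n.$$
In both cases (4.4) gives $h_k\ge cn^{-\gamma_k(\ell)}$, with the stated dependence of $c$.

(iii) Take $\ell=\ell^*$ and a uniform grid of sidelength $h$ with between $2n$ and $Cn$ cubes. Let $y^*$ be the center of a random grid cube and put
$$g_\tau(y):=|y-y^*|^2-\tau h^r\phi((y-y^*)/h).$$
The semi-norm is bounded, and $g_\tau-m(g_\tau)\ge|y-y^*|^2$. So $g_\tau$ satisfies the level set condition of order $\ell/2\ge\sigma$, and hence of order $\sigma$. The queries are fixed in advance and miss the interior of the chosen cube with probability at least $1/2$. The two functions then give the same data, while their minima differ by $h^r$. □

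Combining Theorem 3.2(ii) with Theorem 4.2(ii) and (iii), and restoring $M$, we arrive at the main result.

**Theorem 4.3** *Let $d,r,k\ge1$ be integers, $0<s\le d-1+1/r$, and $LM^s\ge L_0(d,r,s)$. Then*
$$E_{n,k}\asymp n^{-r\beta_k},\qquad n\to\infty,$$
*with constants depending on $d,r,s,k,M,L$. The upper bound is attained by* **BATCH** *without knowledge of $s$ or $L$. The lower bound also holds for randomized algorithms.*

**Corollary 4.4** *Under the assumptions of Theorem 4.3, the following hold.*

(i) *If $r\ge2$ and $r\theta>1$, then $E_{n,\infty}\asymp n^{-r/p}$, and this order is attained with a bounded number of rounds. The least such number is the least $k$ with $\beta_k=1/p$. For integer $s$ it equals two.*

(ii) *If $r\ge2$ and $r\theta=1$, then $E_{n,\infty}=o(E_{n,k})$ for every fixed $k$.*

(iii) *Suppose that $r=1$ and $s<d$, and put $q:=s/d$, or that $r\ge2$ and $r\theta<1$, and put $q:=r\theta/(p+1)$. A sequence $k(n)$ satisfies $E_{n,k(n)}=O(E_{n,\infty})$ if and only if*
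$$k(n)\ge\frac{\log\log n}{\log(1/q)}-O(1).$$

**Proof:** For $r\ge2$ and $\ell\ge p+1$, we have $\ell-r\sigma_\ell\le p+1-r\theta$. Also, $\gamma_k(\ell)$ increases with $k$ to $1/(\ell-r\sigma_\ell)_+$.

(i) Here $p\ge1$, and the preceding observations give $\beta_k=1/p$ for large $k$. Theorem 4.2(i) with $\ell=p$ gives the lower bound for $E_{n,\infty}$. For integer $s$ we have $p=d-s$. Two rounds then suffice by Theorem 3.2(i), and one does not because $\ell^*>p$.

(ii) Now $\beta_k\to1/p$, while $\beta_k\le\gamma_k(p+1)<1/p$ for $k\ge2$. So each $\beta_k$ is exceeded by a later one.

(iii) Let $\ell_0$ and $\gamma$ be as in Theorem 3.2(iii). That theorem and Theorem 4.2(i) give $E_{n,\infty}\asymp n^{-r\gamma}$. Also,
$$n^{-r\gamma_k(\ell_0)}=n^{-r\gamma}\exp(r\gamma q^k\log n).$$
If $q^{k(n)}\log n$ is bounded, Theorem 3.2(iii), applied with $\min\{k(n),\lfloor\log n\rfloor\}$ rounds, gives the optimal order. If it is unbounded, then so is $E_{n,k(n)}/E_{n,\infty}$, by the uniform bound in Theorem 4.2(ii). □

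**Remark 4.5** We verify (1.6) in the range of Theorem 4.3. Let $r\ge3$, $k\ge2$, $D:=p+1$ and $z:=r\theta$. Note that $q_\ell$ is nondecreasing in $\ell$. If $q_D>1$, then $p\ge1$ and $\beta_k=1/p\le2/D<\gamma_k(D)$, as claimed.

Otherwise, we must show that $\gamma_k(D+i)\ge\gamma_k(D)$ whenever $i\ge1$ and $q_{D+i}\le1$. The last condition gives $z+2i\le D$. Hence
$$(D+z)(2D+i)\le4D^2\le(r+1)D^2,$$
and the inequality between the outer terms is equivalent to the claim for $k=2$. The claim passes from $k$ to $k+1$ by (3.1) and $\gamma_{k+1}(D)\le2\gamma_k(D)$:
$$(D+i)\gamma_{k+1}(D+i)\ge D\gamma_{k+1}(D)+ri\,\gamma_k(D)\ge(D+i)\gamma_{k+1}(D).$$

Two cases are left open. For $r\ge3$ and $d-1+1/r<s\le d-1/2$, the upper bounds (1.3) and Lemma 3.1 hold, but we have not determined the exact order of $E_{n,k}$ for $k\ge2$. (For $r\ge2$ and $s>d-1/2$, Lemma 2.1(ii) shows that the minimum is at a vertex.) At the threshold $r\theta=1$, the number of rounds needed for the optimal order is unbounded, but we have not determined its growth.
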